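\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,dsfont,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\d{\mathrm{d}}
\def\e{\mathrm{e}}
\def\dv{\operatorname{div}}
\def\A{\mathbf{A}}
\def\R{\mathbb{R}}
\def\cO{\mathcal{O}}

\title[Dynamic boundary conditions in a star-shaped domain of $\R^3$]{Failure of the logarithmic convexity estimate for the heat equation with dynamic boundary conditions in a star-shaped Lipschitz domain of $\R^3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We construct a bounded Lipschitz domain in $\R^3$, star-shaped and smooth except at one boundary point, in which the heat equation with dynamic boundary conditions of surface diffusion type satisfies no H\"older observation estimate at one time from open sets that stay away from this point. As an application, null controllability from such sets fails in every time, and the cost of reducing the state by a small factor $\varepsilon$ with one impulse exceeds $\exp(|\log\varepsilon|^p)$. Here $p>1$ is arbitrary and the domain depends on $p$. Conversely, in every bounded Lipschitz domain this cost is at most $\exp(C|\log\varepsilon|^q)$ for some $q$.
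\end{abstract}

\maketitle

\section{Introduction}
A body whose surface stores and conducts heat is modeled by a heat equation with dynamic boundary conditions. For smooth bodies, its known control properties are those of the Dirichlet problem. We show that the two problems behave very differently when the boundary is only Lipschitz.

Let $\Omega\subset\R^n$, $n\ge2$, be a bounded Lipschitz domain with boundary $\Gamma$, let $\omega\subset\Omega$ be open and nonempty, and let $0<\tau<T$. We study the impulse controlled system
\begin{equation}\label{sys}
\begin{cases}
\partial_t\psi-\Delta\psi=0 & \text{in }\Omega\times((0,T)\setminus\{\tau\}),\\
\partial_t\psi_\Gamma-\Delta_\Gamma\psi_\Gamma+\partial_\nu\psi=0,\quad \psi_\Gamma=\psi_{|\Gamma} & \text{on }\Gamma\times((0,T)\setminus\{\tau\}),\\
\Psi(\tau)=\Psi(\tau^-)+(\mathds{1}_\omega h,0),\quad \Psi(0)=\Psi^0.
\end{cases}
\end{equation}
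Here $\nu$ is the outer normal and $\Delta_\Gamma$ is the Laplace--Beltrami operator. The state $\Psi=(\psi,\psi_\Gamma)$ lies in $\mathbb L^2=L^2(\Omega)\times L^2(\Gamma)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. Uncontrolled solutions are written $U(t)=(u(t),u_\Gamma(t))=\e^{t\A}U(0)$. The cost of null approximate impulse control is
\[
K(T,\varepsilon)=\sup_{\|\Psi^0\|=1}\inf\big\{\|h\|_{L^2(\omega)}:\ \|\Psi(T)\|\le\varepsilon\big\}.
\]

Null controllability of the heat equation in smooth domains goes back to \cite{LR,FI}. Observation at a single time and its use for impulse control were developed in \cite{Ph,PWX}. For Dirichlet conditions, geometry can replace smoothness: Apraiz, Escauriaza, Wang and Zhang \cite[Theorems 1, 3 and 6]{AEWZ} proved null controllability and a H\"older estimate at one time in every bounded Lipschitz domain that is locally star-shaped.

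For dynamic boundary conditions in smooth domains, null controllability is due to Maniar, Meyries and Schnaubelt \cite{MMS}. Chorfi, El Guermai, Maniar and Zouhair \cite{CEMZ} considered convex $C^2$ domains and $\omega\Subset\Omega$. They proved the logarithmic convexity estimate
\begin{equation}\label{obs}
\|U(T)\|\le C_T\|u(T)\|_{L^2(\omega)}^{\beta}\|U(0)\|^{1-\beta},
\end{equation}
with $\beta\in(0,1)$ and $C_T=C\e^{C/T}$, and deduced that $K(T,\varepsilon)\le C\e^{C/(T-\tau)}\varepsilon^{-\delta}$. They indicated star-shaped domains and general $C^2$ domains as extensions, by analogy with the Dirichlet case, and treated general $C^2$ domains in \cite{CEMZ2}.

Our key result shows that, in the physical dimension, star-shapedness cannot replace smoothness. We know of no such example in the literature.

\begin{theorem}\label{thm1}
Let $p>1$. There is a bounded Lipschitz domain $\Omega\subset\R^3$, star-shaped with respect to every point of a ball and of class $C^\infty$ except at one point $x_*\in\Gamma$, with the following property. For $\lambda=64^i$, $i$ a large integer, there are unit vectors $Z_\lambda\in\mathbb L^2$, whose supports shrink to $x_*$, such that
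\begin{equation}\label{qm}
\|\e^{t\A}Z_\lambda-\e^{-\lambda t}Z_\lambda\|\le(1+t)\exp(-\lambda^{p+1}),\qquad t\ge0.
\end{equation}
In particular, if $x_*\notin\overline\omega$, then \eqref{obs} fails for every $T>0$, every $\beta\in(0,1)$ and every constant $C_T$.
\end{theorem}

\begin{remark}
The set $\omega$ may be all of $\Omega$ except a small neighborhood of $x_*$. In the same domain, the Dirichlet analogue of \eqref{obs} holds for every $\omega$, by \cite{AEWZ}.
\end{remark}

This leads to our main result on the cost. Its second part shows that the lower bound has the right form, up to the value of the exponent.

\begin{theorem}\label{thm2}
Let $0<\tau<T$.
\begin{itemize}
\item[(i)] Let $p$, $\Omega$, $x_*$ be as in Theorem \ref{thm1} and let $x_*\notin\overline\omega$. Then
\[
K(T,\varepsilon)\ge\exp(|\log\varepsilon|^p)\quad\text{for all sufficiently small }\varepsilon>0.
\]
Moreover, the equation is not null controllable at time $T$ by distributed controls in $L^2(\omega\times(0,T))$.
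\item[(ii)] For every bounded Lipschitz domain $\Omega\subset\R^n$ and every nonempty open $\omega\subset\Omega$, there are $q=q(\Omega,\omega)$ and $C=C(\Omega,\omega,T-\tau)$ such that $K(T,\varepsilon)\le\exp(C|\log\varepsilon|^q)$ for $0<\varepsilon\le1/3$.
\end{itemize}
\end{theorem}

We borrow three ideas. Fast decay is produced by switching repeatedly from one mode to another, as in Pli\'s \cite{Pl} and Miller \cite{Mi}. The closest version is the doubly exponentially localized eigenfunction on $\mathbb T^2\times\R$ of Krymskii, Logunov and Pagano \cite{KLP}. Metrics on the boundary are realized by Nash--Kuiper corrugations \cite{Na,Ku,CDS}. Interior errors are removed by H\"ormander's duality between Carleman estimates and solvability \cite[Chapter VIII]{Ho}.

The difficulty in $\R^3$ is that neither of the two equations in \eqref{sys} admits a construction of Pli\'s type. The interior equation has constant coefficients. The surface equation has rough coefficients but only two variables, and unique continuation holds in that case \cite{Al}. We therefore use the coupling. On a thin circular ridge, a surface wave on one face tunnels through the interior and imposes an exponentially small forced wave on the other face. The next surface wave is started beneath this forced wave and then overtakes it, and the two faces exchange roles. Each face keeps its own effective circumference, so the forced waves are never resonant.

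Section 2 contains the functional setting and three lemmas. In Section 3, we introduce the ridge and the weight functions, and prove Theorem \ref{thm1}. Section 4 deals with the cost of impulse control.

\section{Preliminaries}
Let $\mathbb H^1=\{(u,u_\Gamma)\in H^1(\Omega)\times H^1(\Gamma):u_{|\Gamma}=u_\Gamma\}$ and
\[
\mathfrak a(U,W)=\int_\Omega\nabla u\cdot\nabla w\,\d x+\int_\Gamma\nabla_\Gamma u_\Gamma\cdot\nabla_\Gamma w_\Gamma\,\d S,\qquad \|W\|_1^2=\|W\|^2+\mathfrak a(W,W).
\]
This form is closed and densely defined in $\mathbb L^2$, and $-\A$ is the associated nonnegative selfadjoint operator. For smooth $\Gamma$ it is the operator of \cite{MMS,CEMZ}. The final state of \eqref{sys} is
\begin{equation}\label{mild}
\Psi(T)=\e^{T\A}\Psi^0+\e^{(T-\tau)\A}(\mathds{1}_\omega h,0).
\end{equation}

\begin{lemma}\label{lemq}
Let $\lambda\ge1$ and $Z\in\mathbb H^1$ satisfy $|\mathfrak a(Z,W)-\lambda\langle Z,W\rangle|\le\eta\|W\|_1$ for all $W\in\mathbb H^1$. Then $\|\e^{t\A}Z-\e^{-\lambda t}Z\|\le2(1+t)\sqrt\lambda\,\eta$ for $t\ge0$.
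\end{lemma}

\begin{proof}
The hypothesis says that $|\mu-\lambda|/\sqrt{1+\mu}$ has $L^2$ norm at most $\eta$ for the spectral measure of $-\A$ at $Z$. Treating $\mu\le2\lambda+1$ and $\mu>2\lambda+1$ separately, we get
\[
|\e^{-t\mu}-\e^{-t\lambda}|\le\min(1,t|\mu-\lambda|)\le2(1+t)\sqrt\lambda\,\frac{|\mu-\lambda|}{\sqrt{1+\mu}}.\qedhere
\]
\end{proof}

The next lemma is Kuiper's corrugation step. We include a proof because we need the directional bound \eqref{dir}. The metric induced by a map $F$ into $\R^3$ is denoted by $g_F$.

\begin{lemma}\label{lemk}
There are absolute constants $c_0,C_0>0$ such that the following holds. Let $F$ be a smooth immersion of a compact oriented surface with boundary into $\R^3$. Let $c$ be a smooth function and $\xi$ a smooth map into $\R/2\pi r_0\mathbb Z$, with $|c\,\d\xi|_{g_F}\le c_0$. Then there are smooth maps $F_M$, $M\in r_0^{-1}\mathbb N$, equal to $F$ where $c=0$, such that, uniformly as $M\to\infty$, we have $F_M\to F$, $g_{F_M}\to g_F+c^2\d\xi^2$ and
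\begin{equation}\label{dir}
|(\d F_M-\d F)X|\le C_0|c\,\d\xi(X)|+o(1)|X|\quad\text{for tangent vectors }X.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathbf n$ be the unit normal, $\mathbf t=\d F(\nabla_{g_F}\xi)$ and $\mu=c^2|\mathbf t|^2\le c_0^2$. By the implicit function theorem, there is a smooth $a=a(\mu)$ with $a(0)=\sqrt2$ such that
\[
H(\mu,t)=\frac{1-a^2\cos^2t}{1+\sqrt{1+\mu(1-a^2\cos^2t)}}
\]
has mean zero in $t$. Put $\mathbf v(x,t)=c^2H\mathbf t+ca\cos t\,\mathbf n$ and $F_M=F+M^{-1}\int_0^{M\xi}\mathbf v(x,t)\,\d t$. Then $\d F_M=\d F+\mathbf v(x,M\xi)\,\d\xi+O(1/M)$, which gives \eqref{dir}. Since $\mathbf t\cdot\d F=\d\xi$,
\[
g_{F_M}-g_F=c^2(2H+\mu H^2+a^2\cos^2M\xi)\,\d\xi^2+O(1/M)=c^2\d\xi^2+O(1/M).\qedhere
\]
\end{proof}

\begin{lemma}[Vessella; see {\cite[Theorem 4]{AEWZ}}]\label{lemv}
Let $f$ be real-analytic in $B_{2R}\subset\R^n$, with $|\partial^af|\le M|a|!\,(\rho_0R)^{-|a|}$ for all multi-indices $a$, where $0<\rho_0\le1$. Let $E\subset B_R$ satisfy $|E|\ge c|B_R|>0$. Then
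\[
\|f\|_{L^\infty(B_R)}\le C\Big(\frac1{|E|}\int_E|f|\Big)^{\beta_0}M^{1-\beta_0},
\]
where $C>0$ and $\beta_0\in(0,1)$ depend only on $n$, $\rho_0$ and $c$.
\end{lemma}

\section{Failure of logarithmic convexity by tunnelling across a ridge}
Write $x=(x',x_3)\in\R^3$. For a Lipschitz function $f$ of small size supported near $0\in\R^2$, let $\Omega_f$ be the unit ball with its upper hemisphere replaced by the graph of $\sqrt{1-|x'|^2}+f(x')$. Most of the work is the construction of a single ridge.

\begin{proposition}\label{prop}
Let $\gamma\ge1$. There are $L,c>0$ such that the following holds for all large $N$, with $\lambda=N^6$ and $r_N=1/\log N$. There are $f_N\in C^\infty(\R^2)$, supported in $\mathcal C_N=\{\,||x'|-r_N|\le1/N\}$, with $|\nabla f_N|\le L$, and $Z\in\mathbb H^1(\Omega_{f_N})$, supported in $\mathcal C_N\times\{|x_3-1|\le r_N\}$, such that $\|Z\|=1$ and
\[
|\mathfrak a(Z,W)-\lambda\langle Z,W\rangle|\le\exp(-cN^{1+\gamma/2})\|W\|_1\quad\text{for all }W\in\mathbb H^1(\Omega_{f_N}).
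\]
\end{proposition}

\subsection{The ridge and the weight functions}
Given $\gamma$, we choose a small length $\ell$, then a small angle $\theta$, then a large integer $k$, and finally $N$ large.

Let $(r,y,x_3)$ be cylindrical coordinates, with $y\in\R/2\pi\mathbb Z$. We use logarithmic polar coordinates $(\sigma,\vartheta)$ around a circle just above the sphere:
\[
r=r_N+s\sin\vartheta,\qquad x_3=\sqrt{1-r_N^2}+N^{-1}-s\cos\vartheta,\qquad s=N^{-2}\e^{\sigma}.
\]
Put $\Lambda=\frac12\log N$. We only use $|\sigma|\le\Lambda+2$, where $N^{-3}\ll s\ll N^{-1}$ and $r=(1+o(1))r_N$. Let $\Omega^0$ be the unit ball with the ridge $\{|\vartheta|<\theta\}$ placed on top. Its upper boundary is the graph of
\[
\max\Big\{\sqrt{1-r^2},\ \sqrt{1-r_N^2}+N^{-1}-|r-r_N|\cot\theta\Big\},
\]
with the three corners smoothed within distance $N^{-3}$, keeping the slope there at most $\cot\theta$. The faces of the ridge are $\Sigma_1=\{\vartheta=\theta\}$ and $\Sigma_2=\{\vartheta=-\theta\}$. On them, the induced metric is $g=\d s^2+r^2\d y^2$, and $\partial_\nu=s^{-1}\partial_n$, where $\partial_n=\pm\partial_\vartheta$ is the outward derivative.

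The weight function is $\Upsilon(\sigma)=N\cosh\gamma\sigma$. We also set
\[
Q=\Upsilon'^2+\lambda s^2=N^2(\gamma^2\sinh^2\gamma\sigma+\e^{2\sigma}).
\]
Then $Q\asymp\Upsilon^2$ and $|Q'|\le CQ$, with constants depending only on $\gamma$. For integers $j$ with $|j\ell|\le\Lambda+1$, let $\sigma_j=j\ell$, let $s_j,\Upsilon_j,Q_j$ be the values of $s,\Upsilon,Q$ at $\sigma_j$, and define
\[
\phi_j(\sigma)=\Upsilon(\sigma)\big(1+(\sigma-\sigma_j)^2\big).
\]
Put $\iota_j=1$ for even $j$ and $\iota_j=2$ for odd $j$. We call $\Sigma_{\iota_j}$ the \emph{carrier face} of $j$. Choose positive integers $m_j$ with
\begin{equation}\label{mj}
m_j\equiv j\pmod 2,\qquad m_j^2s_j^2/r_N^2=\big(1+\iota_j\sqrt\ell+o(1)\big)Q_j.
\end{equation}
This is possible uniformly in $j$, because $r_N^2Q_j/s_j^2\ge r_N^2\lambda\to\infty$. Set
\[
M_j=\frac{m_j^2s^2}{r^2},\qquad V_j=M_j-\lambda s^2-\frac{s^2}{4r^2},\qquad P_j=\partial_\sigma^2+\partial_\vartheta^2-V_j.
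\]
For $|\sigma-\sigma_j|\le3\ell$ and $|\vartheta|\le1$, we have
\begin{equation}\label{size}
\begin{gathered}
M_j=\big(1+\iota_j\sqrt\ell+O(\ell)\big)Q_j,\qquad \phi_j'^2+\lambda s^2=(1+O(\ell))Q_j,\\
V_j-\phi_j'^2\ge\tfrac12\sqrt\ell\,Q_j.
\end{gathered}
\end{equation}
Here and below, the constant in $O(\ell)$ depends only on $\gamma$.

We first work with an artificial metric on the faces,
\[
G=\alpha(\d s^2+b^2r^2\d y^2),\qquad \alpha=1+N^{-1},
\]
where $b=b(\sigma)>1$ will be chosen on each face. Its area element is $\d S_G=\alpha b\,\d S$, and the corresponding boundary operator is
\[
\mathcal Bu=\Delta_Gu+\lambda u-(\alpha b)^{-1}\partial_\nu u.
\]
For $u=r^{-1/2}v(\sigma,\vartheta)\cos m_jy$, a direct computation gives
\begin{equation}\label{sep}
s^2r^{1/2}(\Delta+\lambda)u=(P_jv)\cos m_jy,\qquad \alpha s^2r^{1/2}\mathcal Bu=(B_jv)\cos m_jy,
\end{equation}
where, with primes denoting $\partial_\sigma$,
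\begin{gather*}
B_jv=v''+\beta_1v'+\beta_2v+\Big(\alpha\lambda s^2-\frac{M_j}{b^2}\Big)v-\frac sb\,\partial_nv,\\
\beta_1=\frac{b'}b-1,\qquad \beta_2=\frac{r'^2}{4r^2}-\frac{b'r'}{2br}.
\end{gather*}

We use two further notations, both uniform in $j$ and in large $N$.
\begin{itemize}
\item[(1)] For a number $X>0$, $f=\cO(X)$ means that $f/X$ and each of its derivatives in $(\sigma,\vartheta)$ are bounded. The bounds may depend on $\gamma,\ell,\theta,k$.
\item[(2)] For a positive function $H$, $f\preceq H$ means that $f$ and each of its derivatives in $(\sigma,\vartheta,y)$ are pointwise at most $N^CH$ for large $N$.
\end{itemize}
Exponents in $N^{\pm C}$ depend only on $\gamma$ and on the order of differentiation, and \emph{never on $k$}. Note that $N\le\Upsilon\le N^C$ and $m_j\le N^C$. In Steps 1--4, $\nabla$ and $\Delta$ act in the variables $(\sigma,\vartheta)$.

\subsection{Proof of Proposition \ref{prop}}\

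\noindent\textbf{Step 1. Waves crossing the ridge.}
We solve the eikonal equation $|\nabla\varphi_j|^2=V_j$, with $\varphi_j=\phi_j$ and $\partial_n\varphi_j<0$ on the carrier face. The data $\phi_j/\Upsilon_j$ and $V_j/\Upsilon_j^2$ are bounded in $C^\infty$ independently of $\theta$, and the problem is uniformly noncharacteristic by \eqref{size}. The method of characteristics gives a real solution over $|\sigma-\sigma_j|\le2\ell$, in a strip around the face. The width of the strip and the $C^\infty$ bounds on $\varphi_j/\Upsilon_j$ depend only on $\gamma$ and $\ell$. For small $\theta$ the strip contains the ridge, and there
\begin{equation}\label{close}
|\varphi_j-\phi_j|+|\partial_\sigma\varphi_j-\phi_j'|\le\frac{\ell^2}{100}\Upsilon,\qquad |\partial_\vartheta\varphi_j|\ge c\Upsilon_j.
\end{equation}
In the same way we obtain a reflected solution $\tilde\varphi_j$ on $D_j=\{|\sigma-\sigma_j|\le\ell,\ |\vartheta|\le\theta\}$, with $\tilde\varphi_j=\varphi_j$ and $\partial_n\tilde\varphi_j=-\partial_n\varphi_j$ on the opposite face. Moving from that face to the carrier face, $\varphi_j$ decreases and $\tilde\varphi_j$ increases. Hence
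\begin{equation}\label{refl}
\tilde\varphi_j\ge\varphi_j\ \text{ in }D_j,\qquad \tilde\varphi_j\ge\varphi_j+c\theta N\ \text{ on the carrier face}.
\end{equation}

Let $\varphi$ be either phase and $\mathcal T=2\nabla\varphi\cdot\nabla+\Delta\varphi$, so that $P_j(\e^{-\varphi}A)=\e^{-\varphi}(\Delta A-\mathcal TA)$. Given a datum $a_0=\cO(1)$ on the initial face of $\varphi$, solve
\[
\mathcal TA_0=0,\qquad \mathcal TA_i=\Delta A_{i-1}\quad(1\le i\le k),
\]
with $A_0=a_0$ and $A_i=0$ on that face. Then $A_i=\cO(\Upsilon_j^{-i})$, and the \emph{amplitude} $A=A_0+\dots+A_k$ satisfies
\begin{equation}\label{wkb}
P_j(\e^{-\varphi}A)=\e^{-\varphi}\cO(N^{-k}).
\end{equation}
On the initial face, the transport equations give $\partial_nA=\mathcal Da_0$, where $\mathcal D$ is a linear differential operator in $\sigma$ with coefficients $\cO(1)$.

From now on, $A$ is the amplitude for $\varphi_j$ with datum $1$. Its leading term is the exponential of a bounded function, so $A\ge c>0$.
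\smallskip

\noindent\textbf{Step 2. The carrier face and the choice of the metric.}
On the carrier face,
\begin{gather*}
\e^{\phi_j}B_j(\e^{-\varphi_j}A)=\phi_j'^2+\alpha\lambda s^2-\frac{M_j}{b^2}+E(b),\\
E(b)=-\phi_j''-\beta_1\phi_j'+\beta_2+\frac sb(\partial_n\varphi_j-\partial_nA).
\end{gather*}
Here $E(b)/\Upsilon_j$ is a smooth function of $(\sigma,b,b')$, with uniform bounds for $b$ near $1$ and $b'$ bounded. Define positive functions $b_i$ by
\[
b_0^2=\frac{M_j}{\phi_j'^2+\alpha\lambda s^2},\qquad b_{i+1}^2=\frac{M_j}{\phi_j'^2+\alpha\lambda s^2+E(b_i)}.
\]
Numerators and denominators are of size $\Upsilon_j^2$, so $b_{i+1}-b_i=\cO(\Upsilon_j^{-i-1})$ by induction. For $b=b_{k+1}$ we get
\begin{equation}\label{carrier}
\e^{\phi_j}B_j(\e^{-\varphi_j}A)=E(b_{k+1})-E(b_k)=\cO(N^{-k}).
\end{equation}
We give $b$ this value on the carrier face over $J_j=\{|\sigma-\sigma_j|\le3\ell/4\}$. We join it to the constant $(1+\iota_j\sqrt\ell)^{1/2}$ by a cutoff supported in $|\sigma-\sigma_j|<\ell$. These intervals are disjoint for indices of the same parity, so $b$ is now defined on both faces. By \eqref{size},
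\begin{equation}\label{b}
b=\cO(1),\qquad b^2=1+\iota\sqrt\ell+O(\ell)\quad\text{on }\Sigma_\iota,\quad\iota=1,2.
\end{equation}

\noindent\textbf{Step 3. The forced wave on the opposite face.}
Let $\mu_j=s_j/\Upsilon_j\ge N^{-C}$. We look for
\[
v=\e^{-\varphi_j}A+\e^{-\tilde\varphi_j}\tilde A,
\]
where $\tilde A$ is the amplitude for $\tilde\varphi_j$ with datum $-A+\mu_ja$, and $a(\sigma)$ is unknown. On the opposite face, $v=\mu_ja\,\e^{-\varphi_j}$ and
\[
\e^{\varphi_j}\partial_nv=-2A\,\partial_n\varphi_j+\partial_nA-\mathcal DA+\mu_j(\partial_n\varphi_j+\mathcal D)a.
\]
Therefore
\[
\e^{\varphi_j}B_jv=s_j\Upsilon_j\big(\Pi a+\Upsilon_j^{-1}\mathcal D_1a-\Xi\big),
\]
where $\mathcal D_1$ is a differential operator in $\sigma$ with coefficients $\cO(1)$, and
\[
\Pi=\frac{(\partial_\sigma\varphi_j)^2+\alpha\lambda s^2-M_j/b^2}{\Upsilon_j^2},\qquad
\Xi=\frac{s\,(-2A\,\partial_n\varphi_j+\partial_nA-\mathcal DA)}{s_j\,b\,\Upsilon_j}.
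\]
Both functions are $\cO(1)$, and $|\Xi|\ge c$ by \eqref{close}. By \eqref{size}, \eqref{close} and \eqref{b},
\[
\frac{\Upsilon_j^2}{Q_j}\,\Pi=1-\frac{1+\iota_j\sqrt\ell}{1+(3-\iota_j)\sqrt\ell}+O(\ell)=\pm\sqrt\ell+O(\ell).
\]
Thus $|\Pi|\ge c$, which is the absence of resonance. We take
\[
a=\sum_{i=0}^k\big(-\Upsilon_j^{-1}\Pi^{-1}\mathcal D_1\big)^i(\Xi/\Pi).
\]
Then $a=\cO(1)$, $|a|\ge c$ and $\e^{\varphi_j}B_jv=\cO(N^{-k})$ on the opposite face.

Next we make the interior equation exact. By \eqref{refl} and \eqref{wkb}, $P_jv\preceq N^{-k}\e^{-\varphi_j}$ in $D_j$. Since $V_j>0$, we can solve $P_j\hat v=P_jv$ in $D_j$ with $\hat v=0$ on $\partial D_j$. For a large constant $C_1$, the function $H=\exp(-(1-C_1/\Upsilon_j)\varphi_j)$ is comparable to $\e^{-\varphi_j}$ and satisfies
\[
P_jH\le\big(-C_1V_j/\Upsilon_j+|\Delta\varphi_j|\big)H\le-H.
\]
The maximum principle gives $|\hat v|\le N^{C-k}\e^{-\varphi_j}$. Elliptic estimates on discs and half-discs of radius $\Upsilon_j^{-1}$, on which $\varphi_j$ has bounded oscillation, then give $\hat v\preceq N^{-k}\e^{-\varphi_j}$ on $J_j\times[-\theta,\theta]$.

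Put $v_j=v-\hat v$ on $J_j\times[-\theta,\theta]$. Then
\begin{equation}\label{v1}
P_jv_j=0,\qquad v_j\preceq\e^{-\varphi_j}.
\end{equation}
Up to errors $\preceq N^{-k}\e^{-\varphi_j}$, the trace of $v_j$ is $\e^{-\varphi_j}$ on the carrier face, by \eqref{refl}, and $\mu_ja\,\e^{-\varphi_j}$ on the opposite face. Taking $k$ large and using \eqref{carrier}, we obtain on \emph{both} faces
\begin{equation}\label{v2}
B_jv_j\preceq N^{-k}\e^{-\varphi_j},\qquad |v_j|\ge N^{-C}\e^{-\varphi_j},\qquad \Big|\frac{\partial_\sigma v_j}{v_j}+\partial_\sigma\varphi_j\Big|\le C.
\end{equation}

\noindent\textbf{Step 4. A Carleman estimate.}
On $\mathcal R'=\{|\sigma|<\Lambda+2,\ |\vartheta|<2\theta\}$, let
\[
\Phi=\Upsilon(\sigma)\Big(\frac{\ell^2}{120}\e^{\vartheta/\theta}-1-\frac25\ell^2\Big).
\]
Since $\e^2<8$, we have
\begin{equation}\label{Phi}
(1+\ell^2/3)\Upsilon\le-\Phi\le(1+2\ell^2/5)\Upsilon.
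\end{equation}
We claim that, for every $j$,
\begin{equation}\label{carl}
\|\e^\Phi v\|_{L^2(\mathcal R')}\le\|\e^\Phi P_jv\|_{L^2(\mathcal R')},\qquad v\in C_c^\infty(\mathcal R').
\end{equation}
Write $\e^\Phi P_j\e^{-\Phi}=\mathcal S+\mathcal A$, where $\mathcal S=\Delta+|\nabla\Phi|^2-V_j$ and $\mathcal A=-2\nabla\Phi\cdot\nabla-\Delta\Phi$. Put $f=\e^\Phi v$ and $\Theta=\partial_\vartheta^2\Phi=\theta^{-1}\partial_\vartheta\Phi>0$. Integration by parts gives
\begin{align*}
\int\mathcal Sf\,(2\mathcal Af-\Theta f)
={}&\int\big(4\nabla^2\Phi(\nabla f,\nabla f)+\Theta|\nabla f|^2\big)+\int\big(\Theta V_j-2\nabla\Phi\cdot\nabla V_j\big)f^2\\
&+\int\big(4\nabla^2\Phi(\nabla\Phi,\nabla\Phi)-\Theta|\nabla\Phi|^2-\Delta^2\Phi-\tfrac12\Delta\Theta\big)f^2.
\end{align*}
By \eqref{mj} and $Q\ge\lambda s^2$, we have $(m_j^2-\frac14)/r^2\ge(1+\frac12\sqrt\ell)\lambda$. Hence $V_j>0$ and $|\nabla V_j|\le C_2V_j$ on all of $\mathcal R'$. Also
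\[
|\partial_\sigma^2\Phi|+|\partial_\sigma\partial_\vartheta\Phi|+|\nabla\Phi|\le C_2\theta\,\Theta,\qquad |\partial_\sigma\Phi|\le C_2\theta\,\partial_\vartheta\Phi.
\]
The constant $C_2$ depends only on $\gamma$ and $\ell$. So, for small $\theta$, the first two integrands on the right are nonnegative, and the third is at least $(\Theta|\nabla\Phi|^2-C\Upsilon)f^2\ge c\Upsilon^3f^2$. The left side is at most
\[
\int|(\mathcal S+\mathcal A)f|^2+\frac14\int\Theta^2f^2.
\]
As $\Theta\le C\Upsilon$ and $\Upsilon\ge N$, \eqref{carl} follows for large $N$.

By \eqref{carl} and the Hahn--Banach theorem, for every $R\in L^2(\mathcal R')$ there is a distributional solution of
\begin{equation}\label{solv}
P_jw=R\ \text{ in }\mathcal R',\qquad \|\e^{-\Phi}w\|_{L^2(\mathcal R')}\le\|\e^{-\Phi}R\|_{L^2(\mathcal R')}.
\end{equation}

\noindent\textbf{Step 5. Gluing the waves.}
Let $\chi_j(\sigma)$ be translates of a fixed cutoff, supported in the interior of $J_j$ and equal to $1$ for $|\sigma-\sigma_j|\le2\ell/3$. We call $j$ \emph{active} at $\sigma$ if this last inequality holds. Put $R_j=P_j(\chi_jv_j)$. It vanishes where $j$ is active. Where $j$ is not active, \eqref{close} and \eqref{v1} give
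\begin{equation}\label{tail}
\chi_jv_j\preceq\e^{-(1+2\ell^2/5)\Upsilon},\qquad R_j\preceq\e^{-(1+2\ell^2/5)\Upsilon}.
\end{equation}
Extend $R_j$ to $|\vartheta|<2\theta$ by Seeley's linear extension operator \cite{Se}, acting in $\vartheta$ alone. The bound persists, since its right side depends only on $\sigma$. Let $w_j$ solve \eqref{solv} with $R=R_j$. By \eqref{Phi} and interior estimates on discs of radius $N^{-C}$,
\begin{equation}\label{wj}
w_j\preceq\e^{-(1+\ell^2/3)\Upsilon}\quad\text{on }\mathcal R=\{|\sigma|\le\Lambda,\ |\vartheta|\le\theta\}.
\end{equation}
From now on $\Sigma$ is the part of $\Sigma_1\cup\Sigma_2$ where $|\sigma|\le\Lambda$. Define
\[
u=r^{-1/2}\sum_j(\chi_jv_j-w_j)\cos m_jy.
\]
The sum has $O(\log N)$ terms. By \eqref{sep}, $(\Delta+\lambda)u=0$ exactly in the part of the ridge given by $\mathcal R$.

At each point of $\mathcal R$, one index or two consecutive indices are active, and one of them has $|\sigma-\sigma_j|\le\ell/2$. Let $\mathcal E$ be the maximum of $\e^{-\varphi_j}$ over the active indices. By \eqref{close},
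\[
\e^{-(1+0.26\,\ell^2)\Upsilon}\le\mathcal E\le\e^{-\Upsilon/2}.
\]
By \eqref{tail} and \eqref{wj}, the inactive terms $\chi_jv_j$ and all the $w_j$ are $\preceq\e^{-\ell^2N/14}\mathcal E$. With \eqref{v1} and \eqref{v2}, this yields
\begin{equation}\label{u1}
u\preceq\mathcal E\ \text{ on }\mathcal R,\qquad \mathcal Bu\preceq N^{-k}\mathcal E\ \text{ on }\Sigma.
\end{equation}

We claim that the trace of $u$ is nondegenerate:
\begin{equation}\label{u2}
|u|+|\nabla_Gu|\ge N^{-C}\mathcal E\quad\text{on }\Sigma.
\end{equation}
Fix a point of $\Sigma$. Let $u^\sharp=\sum v_j\cos m_jy$, summed over the indices active at that point, and let $X=|u^\sharp|+|\partial_\sigma u^\sharp|+|\partial_yu^\sharp|$ there. The omitted terms are exponentially small relative to $\mathcal E$. By \eqref{v2}, it therefore suffices to show that $|v_j|\le N^CX$ for each active $j$. This is clear if only one index is active.

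Suppose that $j$ and $j+1$ are active. Then
\[
\phi_j'-\phi_{j+1}'=2\ell\Upsilon+\ell\big(2(\sigma-\sigma_j)-\ell\big)\Upsilon'\ge\ell\Upsilon.
\]
By \eqref{close} and \eqref{v2}, the logarithmic derivatives of $v_j$ and $v_{j+1}$ differ by at least $1$, and both are bounded by $N^C$. Solving for the two summands in terms of $u^\sharp$ and $\partial_\sigma u^\sharp$, we get
\begin{equation}\label{two}
|v_j\cos m_jy|+|v_{j+1}\cos m_{j+1}y|\le N^CX.
\end{equation}
Since $m_j$ and $m_{j+1}$ have opposite parities, the zeros of the two cosines are at least $\pi/(2m_jm_{j+1})$ apart. Hence $|\cos m_jy|+|\cos m_{j+1}y|\ge N^{-C}$, and the smaller of $|v_j|$, $|v_{j+1}|$ is at most $N^CX$. If $v_i$ is the other one, the formula for $\partial_yu^\sharp$ gives $|v_i\sin m_iy|\le N^CX$. Together with \eqref{two}, this gives $|v_i|\le N^CX$ and proves \eqref{u2}.
\smallskip

\noindent\textbf{Step 6. Absorbing the boundary error into the metric.}
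On $\Sigma$, put $\varpi=\mathcal Bu/(u^2+|\nabla_Gu|^2)$. By \eqref{u1} and \eqref{u2}, $\varpi\preceq N^{-k}\mathcal E^{-1}$. The product rule gives
\[
\mathcal Bu=\dv_G(u\varpi\nabla_Gu)+u\big(u\varpi-\dv_G(\varpi\nabla_Gu)\big).
\]
Thus, with $\kappa=1-u\varpi$ and $\varrho=1-\lambda^{-1}\big(u\varpi-\dv_G(\varpi\nabla_Gu)\big)$, we have exactly
\begin{equation}\label{exact}
\dv_G(\kappa\nabla_Gu)+\lambda\varrho u=(\alpha b)^{-1}\partial_\nu u\quad\text{on }\Sigma.
\end{equation}
Moreover $|\kappa-1|+|\varrho-1|\le N^{C-k}$. We now fix $k$ so that this is at most $N^{-2}$.

Where the tangential differential $\d u$ is nonzero, take a $G$-orthonormal coframe $(e^1,e^2)$ with $e^1$ parallel to $\d u$, and set
\[
G'=\varrho\big(\kappa^{-1}(e^1)^2+\kappa(e^2)^2\big).
\]
Elsewhere set $G'=\varrho G$. This measurable metric satisfies
\begin{equation}\label{Gp}
|G'-G|_G\le CN^{-2},\qquad \d S_{G'}=\varrho\,\d S_G,\qquad \nabla_{G'}u\,\d S_{G'}=\kappa\nabla_Gu\,\d S_G.
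\end{equation}
Consider the form
\[
\mathfrak q(z,w)=\int_{\Omega^0}(\nabla z\cdot\nabla w-\lambda zw)\,\d x+\int_\Sigma\big(\langle\d z,\d w\rangle_{G'}-\lambda zw\big)\,\d S_{G'}.
\]
Let $\zeta(\sigma)$ be a smooth cutoff with $|\zeta'|\le2$, equal to $1$ for $|\sigma|\le\Lambda-2$ and to $0$ for $|\sigma|\ge\Lambda-1$. Then $z=\zeta u$, extended by zero, is smooth on $\overline{\Omega^0}$.

Let $W=(w,w_{|\Gamma})\in\mathbb H^1(\Omega^0)$. Green's formula, \eqref{exact} and \eqref{Gp} give $\mathfrak q(u,\zeta w)=0$. The difference $\mathfrak q(\zeta u,w)-\mathfrak q(u,\zeta w)$ consists of an interior and a surface integral of $\langle\d\zeta,u\,\d w-w\,\d u\rangle$. On the support of $\d\zeta$ we have $\Upsilon\ge cN^{1+\gamma/2}$. So, by \eqref{u1},
\begin{equation}\label{small}
|\mathfrak q(z,w)|\le\exp(-cN^{1+\gamma/2})\|W\|_1.
\end{equation}
On $\Sigma_1\cap\{|\sigma|\le\ell/4\}$, only $j=0$ is active and $\varphi_0=\phi_0\le3N/2$. Hence, by \eqref{v2},
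\begin{equation}\label{big}
\|z\|_{L^2(\Sigma)}\ge\e^{-2N}.
\end{equation}

\noindent\textbf{Step 7. Corrugating the faces.}
It remains to realize $G'$ approximately by a graph whose slope is bounded independently of $N$. In this step $N$ is large and fixed.

Let $G''$ be a smooth metric with $|G''-G|_G\le CN^{-2}$, as close to $G'$ in $L^2(\Sigma)$ as we wish. With $Y=r_Ny$,
\[
G''-g=\alpha(b^2-1)r^2\d y^2+N^{-1}\tilde g,
\]
where the coefficients of $\tilde g$ are uniformly close to those of
\[
\d s^2+\d Y^2=\tfrac12\d Y^2+\tfrac12\d s^2+\tfrac14(\d s+\d Y)^2+\tfrac14(\d s-\d Y)^2.
\]
These four squares span the quadratic forms. Put $(\xi_1,\dots,\xi_4)=(Y,s,s+Y,s-Y)$. By \eqref{b}, there are smooth positive functions $c_i$ with
\[
G''-g=\sum_{i=1}^4c_i^2\,\d\xi_i^2,\qquad c_1\le2\ell^{1/4},\qquad c_2,c_3,c_4\le N^{-1/2}.
\]
Multiply the $c_i$ by a cutoff equal to $1$ for $|\sigma|\le\Lambda-1$ and supported in $|\sigma|<\Lambda$, and apply Lemma \ref{lemk} four times. We obtain a smooth map $F:\Sigma\to\R^3$, equal to the identity near the ends of $\Sigma$. It is uniformly as close to the identity as we wish, and $g_F$ is as close to $G''$ as we wish on $|\sigma|\le\Lambda-1$. Since $\d\xi_1(\partial_s)=0$, \eqref{dir} gives, with an absolute constant $C$,
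\begin{equation}\label{dF}
|\d F-\mathrm{Id}|\le C\ell^{1/4},\qquad |\d F(\partial_s)-\partial_s|\le CN^{-1/2}.
\end{equation}

Extend $F$ by the identity to $\partial\Omega^0$. Then extend it to $\R^3$ by
\[
F(x+t\nu(x))=x+t\nu(x)+\chi(t/t_0)(F(x)-x),\qquad t_0=\|F-\mathrm{id}\|_\infty^{1/2},
\]
in a tubular neighborhood of $\partial\Omega^0$, and by the identity elsewhere. Here $\chi\in C_c^\infty(-1,1)$, $0\le\chi\le1$ and $\chi(0)=1$. For small $\ell$ and $t_0$, we have $|\d F-\mathrm{Id}|\le1/10$ on $\R^3$, so $F$ is a diffeomorphism.

Let $\nu_F$ be the outer normal of $F(\Omega^0)$ along $F(\Sigma)$. Then $\nu_F\cdot\nu\ge1/2$. Since $\nu_F\perp\d F(\partial_s)$, \eqref{dF} gives $|\nu_F\cdot\partial_s|\le CN^{-1/2}$. The vertical unit vector is $e_3=\sin\theta\,\nu-\cos\theta\,\partial_s$, and therefore
\[
\nu_F\cdot e_3\ge\tfrac13\sin\theta.
\]
Lift a point $x'$ to the upper boundary of $\Omega^0$, apply $F$, and project vertically. This map is a local diffeomorphism, equal to the identity outside $\mathcal C_N$. Extended by the identity, it is a proper local diffeomorphism of $\R^2$, hence a diffeomorphism. It follows that $F(\Omega^0)=\Omega_{f_N}$, with $f_N$ smooth and supported in $\mathcal C_N$, and $|\nabla f_N|\le L:=1+3/\sin\theta$.

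Finally, let $Z$ consist of $z\circ F^{-1}$ and its trace. Pull back $\mathfrak a(Z,W)-\lambda\langle Z,W\rangle$ by $F$. On the support of $z$, the resulting coefficients tend in $L^2$ to those of $\mathfrak q$ as the approximations above are refined. In the interior, this holds because they are bounded and Euclidean outside a layer of width $t_0$. On the boundary, it holds because $g_F\to G'$ boundedly in $L^2$. The function $z$ is fixed and smooth, and $F$ is uniformly bi-Lipschitz. By the Cauchy--Schwarz inequality,
\[
\mathfrak a(Z,W)-\lambda\langle Z,W\rangle=\mathfrak q(z,w\circ F)+o(1)\|W\|_1,
\]
uniformly in $W$. We make the $o(1)$ smaller than the exponential in \eqref{small}, and normalize $Z$ using \eqref{big}. This proves Proposition \ref{prop}.\qed

\subsection{Proof of Theorem \ref{thm1}}
Take $\gamma=12(p+1)$ and $N=2^i$ with $i\ge i_0$, so that $\lambda=64^i$ and $N^{\gamma/2}=\lambda^{p+1}$. Since $r_N=1/(i\log2)$, the annuli $\{||x'|-r_N|\le2/N\}$ are disjoint for large $i_0$. Put
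\[
f=\sum_{i\ge i_0}f_{2^i},\qquad \Omega=\Omega_f,\qquad x_*=(0,0,1).
\]
The function $f$ is $L$-Lipschitz, smooth away from $0$, and supported in a disc $|x'|\le\rho$, where $\rho\to0$ as $i_0\to\infty$.

Let $|x_0|\le\rho$. In the region $\{|x'|\le2\rho,\ x_3\ge1/2\}$, the function $x_3-\sqrt{1-|x'|^2}-f(x')$ increases strictly along rays from $x_0$, provided $3(L+1)\rho<\frac12-\rho$. The rest of $\Gamma$ lies on the unit sphere. So a ray from $x_0$ can only cross $\Gamma$ outwards, and $\Omega$ is star-shaped with respect to $x_0$.

Near the support of the function $Z$ of Proposition \ref{prop}, the domains $\Omega$ and $\Omega_{f_N}$ coincide. Thus $Z$ defines a unit vector $Z_\lambda\in\mathbb H^1(\Omega)$. Multiplying test functions by a cutoff with gradient $O(N)$, we see that Lemma \ref{lemq} applies in $\Omega$ with $\eta=CN\exp(-cN\lambda^{p+1})$. This gives \eqref{qm}.

If $x_*\notin\overline\omega$, then $Z_\lambda$ vanishes on $\omega$ for large $\lambda$. Put $\eta_\lambda=(1+T)\exp(-\lambda^{p+1})$. The solution $U(t)=\e^{t\A}Z_\lambda$ satisfies
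\begin{equation}\label{bad}
\|U(0)\|=1,\qquad \langle U(T),Z_\lambda\rangle\ge\e^{-\lambda T}-\eta_\lambda,\qquad \sup_{0\le t\le T}\|u(t)\|_{L^2(\omega)}\le\eta_\lambda.
\end{equation}
Letting $\lambda\to\infty$ contradicts \eqref{obs}.\qed

\section{The cost of null approximate impulse controllability}

\begin{proof}[Proof of Theorem \ref{thm2}\,(i)]
Given a small $\varepsilon$, let $\lambda=64^i$ be the largest such number with $\e^{-\lambda T}\ge2\varepsilon$. Then $\lambda\ge|\log2\varepsilon|/(64T)$. Take $\Psi^0=Z_\lambda$, and let $h$ be any control with $\|\Psi(T)\|\le\varepsilon$. By \eqref{mild}, selfadjointness and \eqref{bad},
\[
\varepsilon\ge\langle\Psi(T),Z_\lambda\rangle=\langle U(T),Z_\lambda\rangle+\int_\omega h\,u(T-\tau)\,\d x\ge2\varepsilon-\eta_\lambda\big(1+\|h\|_{L^2(\omega)}\big).
\]
Hence $1+K(T,\varepsilon)\ge\varepsilon/\eta_\lambda\ge\exp(c_T|\log\varepsilon|^{p+1})$ for small $\varepsilon$, which gives the lower bound.

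By duality, null controllability with distributed controls is equivalent to an inequality $\|U(T)\|\le C\|u\|_{L^2(\omega\times(0,T))}$ for all solutions. This is also excluded by \eqref{bad}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}\,(ii)]
Put $t=T-\tau$ and $E=|\log\varepsilon|\ge1$. We first prove that every solution satisfies
\begin{equation}\label{weak}
\|U(t)\|^2\le\mathcal K^2\|u(t)\|^2_{L^2(\omega)}+\varepsilon^2\|U(0)\|^2,\qquad \mathcal K=\exp(CE^q).
\end{equation}
We may assume that $\|U(0)\|=1$ and $\|U(t)\|\ge\varepsilon$, and we write $U=(u,u_\Gamma)$ for $U(t)$.

The convexity of $\log\|U(\cdot)\|$ gives $\mathfrak a(U,U)\le(E/t)\|U\|^2$. With the trace inequality $\|u_\Gamma\|_{L^2(\Gamma)}^2\le C\|u\|_{L^2(\Omega)}\|u\|_{H^1(\Omega)}$, we get
\[
\|U\|\le C\sqrt E\,\|u\|_{L^2(\Omega)},\qquad \|u\|_{H^1(\Omega)}\le CE\|u\|_{L^2(\Omega)}.
\]
In a Lipschitz domain, the integral of $u^2$ over the boundary layer of width $\rho$ is at most $C\rho\|u\|_{H^1(\Omega)}^2$. Taking $\rho=cE^{-2}$, we find a point $x$ with
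\[
\operatorname{dist}(x,\Gamma)\ge\rho,\qquad |u(x)|\ge c\,\varepsilon E^{-1/2}.
\]
By the interior cone condition, there are balls $B^0\subset\omega$, $B^1,\dots,B^J\ni x$ of radii at least $c\rho$, with $4B^i\subset\Omega$, $|B^i\cap B^{i+1}|\ge c|B^{i+1}|$ and $1\le J\le C\log(2/\rho)$. The constants in this chain depend only on $\Omega$ and $\omega$.

The first component of $\cosh(\xi\sqrt{-\A})U$ is harmonic in $\Omega\times\R_\xi$, equals $u$ at $\xi=0$, and has $L^2(\Omega)$ norm at most $\e^{\xi^2/(4t)}$. So $u$ satisfies the hypothesis of Lemma \ref{lemv} in each $2B^i$, with $\rho_0=\rho_0(n)$ and $M=C\rho^{-(n+1)/2}\ge1$. Applying that lemma $J$ times, we obtain
\[
\frac{|u(x)|}{M}\le C\Big(\frac{\|u\|_{L^2(\omega)}}{M}\Big)^{\beta_0^J}.
\]
We have $\beta_0^{-J}\le CE^{q-1}$ for some $q=q(\Omega,\omega)$. Hence $\|u\|_{L^2(\omega)}\ge\exp(-CE^q)$, and \eqref{weak} follows.

We finish by duality, as in \cite{PWX,CEMZ}. By \eqref{weak} and $\|U(T)\|\le\|U(t)\|$, the functional
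\[
\big(\mathcal Ku(t)_{|\omega},\ \varepsilon U(0)\big)\longmapsto\langle\Psi^0,U(T)\rangle
\]
has norm at most $\|\Psi^0\|$ on a subspace of $L^2(\omega)\times\mathbb L^2$. It is represented by a pair $(h_0,W_0)$ of norm at most $\|\Psi^0\|$. By \eqref{mild}, the control $h=-\mathcal Kh_0$ gives $\Psi(T)=\varepsilon W_0$. Thus $K(T,\varepsilon)\le\mathcal K$.
\end{proof}

\section{Conclusions and Remarks}
Null approximate controllability by one impulse survives in all bounded Lipschitz domains. The H\"older estimate and the polynomial cost of \cite{CEMZ} do not, even for star-shaped domains of $\R^3$. This does not contradict \cite{CEMZ,CEMZ2}, where the boundary is of class $C^2$, but it limits the uniformity of their constants. Indeed, the domains $\Omega_{f_N}$ are smooth, uniformly Lipschitz and star-shaped with respect to a fixed ball, and they converge to the unit ball. By Proposition \ref{prop} and Lemma \ref{lemq}, no single pair $(\beta,C_T)$ makes \eqref{obs} valid in all of them for a fixed ball $\omega$ compactly contained in the unit ball.

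Two questions remain open. Our ridges become steeper as $p$ grows, and we have not determined the best exponent of $|\log\varepsilon|$ for a given Lipschitz constant. Also, the construction needs the angular variable $y$, and we do not know whether \eqref{obs} holds in every planar Lipschitz domain.

\end{document}
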